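\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Near-Optimal Regret\\ for Generalized Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tilde O(\sqrt{dT})$ regret bound of Li, Lu and Zhou for generalized linear
contextual bandits rests on a confidence interval for the maximum-likelihood
estimate in a fixed direction. Its proof first establishes consistency and then
controls the inverse of a perturbed Hessian. We replace both steps by one
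convexity inequality, centered at the Newton step from the true parameter. This
gives a short proof of the regret bound, with the same confidence width and the
same constant. As in later work, each stage of the algorithm SupCB-GLM receives
its own initial samples. We show that a correction of this kind is necessary:
with shared initial samples the bound holds when $d$ is logarithmic, and can
fail when $T$ is any large fixed power of $d$.
\end{abstract}

\section{Introduction}

A system that recommends an article or a treatment learns only the outcome of
its own choice, and that outcome is often binary. Generalized linear contextual
bandits model this situation. In each of $T$ rounds the learner picks one of $K$
feature vectors in $\R^d$, and the mean reward is a known increasing function of
an unknown linear score.

For linear rewards the minimax regret is $\sqrt{dT}$ up to logarithms
\citep{auer,chu}. For generalized linear models (GLMs), \citet{filippi} obtained
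$\tilde O(d\sqrt T)$, and \citet{llz} introduced SupCB-GLM to reach
$\tilde O(\sqrt{dT})$. The bandit part of their analysis follows Auer's. The
difficult part is statistical: the maximum-likelihood estimate (MLE) is not
linear in the noise, yet its error in a fixed direction must be bounded without
a factor $\sqrt d$. How much work does this require?

\paragraph{Our Contributions}
We show that it requires very little. Let $\bar\theta$ be the point reached by
one Newton step from the true parameter. It is linear in the noise, so it obeys
the desired bound. Moreover, the noise term cancels in the score at
$\bar\theta$, leaving only scalar Taylor remainders. The Cauchy--Schwarz
inequality and convexity then place the MLE in a small ellipsoid around
$\bar\theta$. Existence, consistency and the directional bound follow together
(Theorem~\ref{thm:glm}), with no covering argument, inverse function lemma or
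matrix perturbation.

From this we derive the main theorem of \citet[Theorem~3]{llz}, saving a factor
$\sqrt{\log T}$ on the way (Theorem~\ref{thm:main}). The only non-elementary
result that we quote is the matrix Chernoff bound, for the initial random rounds.
The printed statement needs two corrections, concerning the initial samples and
the minimal horizon. We explain both after Theorem~\ref{thm:main}. We also treat
the uncorrected algorithm, by a proof in low dimension and a counterexample in
high dimension.

\paragraph{Related Work}
\citet{llz} prove consistency of the MLE with a net of the unit ball and a lemma
of \citet{chen} on injective maps. They then bound the Hessian error $E$ in
operator norm and expand $(H+E)^{-1}$ twice. For the logistic link, \citet{jun}
keep this decomposition and add self-concordance and an implicit inequality for
the largest fitted error. Their widths adapt to the variance, which ours do not.
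They also noticed the gap in the analysis of SupCB-GLM, and the idea of separate
initial samples is theirs. \citet{bae}, again for the logistic link, remove the
assumption of diverse contexts by changing the algorithm. They split each stage
into two samples, analyze a pilot estimate by a self-normalized bound, and take a
Newton step from the pilot. Our Newton step occurs only in the proof, so it needs
no pilot.

Locating the minimizer of a convex function near that of its quadratic
approximation is a classical idea \citep{hjort}, and Lemma~\ref{lem:newton} is a
finite-sample instance of it. Other deterministic expansions of $M$-estimators
are due to \citet{kuchi}, who uses a fixed-point theorem, and \citet{spokoiny}.
The elimination and counting arguments in Section~\ref{sec:alg} are standard
\citep{auer,chu,abbasi}, as is the geometric summation over stages \citep{lwz}.
We include them to make the proof complete.

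\paragraph{Organization}
Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:glm}
and~\ref{sec:alg} contain the entire proof. Section~\ref{sec:disc} gives a
refinement and discusses shared initial samples. The supplement concerns only
the latter topic.

\paragraph{Notations}
We write $x'$ for the transpose, $\norm{x}$ and $\norm{x}_4$ for the $\ell_2$ and
$\ell_4$ norms, $\norm{x}_A=\sqrt{x'Ax}$, and $[n]=\{1,\dots,n\}$. A random vector
$W$ is $\sigma$-sub-Gaussian if $\E e^{v'W}\le e^{\sigma^2\norm{v}^2/2}$ for all $v$.

\section{Problem Setting}\label{sec:setting}

We use the stochastic model of \citet{llz}. The contexts $(x_{t,a})_{a\in[K]}$
are i.i.d.\ over $t$, with $\norm{x_{t,a}}\le1$ and
\[
\lmin\Big(\E\Big[\frac1K\sum_{a\in[K]}x_{t,a}x_{t,a}'\Big]\Big)\ge\sigma_0^2>0 .
\]
Taking traces shows that $\sigma_0^2\le1/d$. The learner chooses $a_t$ and, with
$X_t=x_{t,a_t}$, observes
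\[
Y_t=\mu(X_t'\theta^*)+\epsilon_t\in[0,1].
\]
Given the current context and action, $\epsilon_t$ is independent of the past
and $\sigma$-sub-Gaussian. The link $\mu$ is strictly increasing. If $a_t^*$
maximizes $x_{t,a}'\theta^*$, the regret is
$R_T=\sum_{t\le T}\big(\mu(x_{t,a_t^*}'\theta^*)-\mu(X_t'\theta^*)\big)$.

\begin{assumption}\label{ass:kappa}
$\dot\mu(x'\theta)\ge\kappa>0$ whenever $\norm{x}\le1$ and
$\norm{\theta-\theta^*}\le1$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The link has two derivatives, with $\dot\mu\le L_\mu$ and $|\ddot\mu|\le M_\mu$.
\end{assumption}

\section{Generalized Linear Models}\label{sec:glm}

In this section $X_1,\dots,X_n$ are deterministic vectors of norm at most one,
and $Y_i=\mu(X_i'\theta^*)+\epsilon_i$ with independent $\sigma$-sub-Gaussian
$\epsilon_i$. Put $V=\sum_iX_iX_i'$ and suppose that $\lambda=\lmin(V)>0$. The
MLE $\hat\theta$ is the solution of
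\begin{equation}\label{eq:score}
g(\theta):=\sum_i\big(\mu(X_i'\theta)-Y_i\big)X_i=0 .
\end{equation}
If $\dot\psi=\mu$, then $g$ is the gradient of the strictly convex function
$f(\theta)=\sum_i\big(\psi(X_i'\theta)-Y_iX_i'\theta\big)$. There is therefore at
most one solution.

\begin{theorem}\label{thm:glm}
Fix $x\in\R^d$ and $0<\delta<1/3$, and suppose that
\begin{equation}\label{eq:lmin}
\lambda\ge\frac{64M_\mu^2\sigma^2}{\kappa^4}\Big(d^2+\log\frac1\delta\Big).
\end{equation}
With probability at least $1-3\delta$, the MLE exists and
\[
|x'(\hat\theta-\theta^*)|\le\frac{3\sigma}{\kappa}\sqrt{\log(1/\delta)}\,\norm{x}_{V^{-1}} .
\]
\end{theorem}

This is Theorem~1 of \citet{llz}, with $64$ in place of $512$. To prove it, define
\[
H=\sum_i\dot\mu(X_i'\theta^*)X_iX_i',\qquad
\bar\theta=\theta^*+H^{-1}\sum_i\epsilon_iX_i,\qquad
u_i=X_i'(\bar\theta-\theta^*).
\]
Note that $H\succeq\kappa V$ and $\norm{u}=\norm{\bar\theta-\theta^*}_V$. The
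following deterministic lemma deals with all of the nonlinearity.

\begin{lemma}\label{lem:newton}
Let $r>0$ satisfy
\begin{equation}\label{eq:two}
M_\mu\frac{\norm{u}+r}{\sqrt\lambda}\le\frac\kappa2
\qquad\text{and}\qquad
M_\mu\norm{u}_4^2<\kappa r .
\end{equation}
Then $\hat\theta$ exists and $\norm{\hat\theta-\bar\theta}_V\le r$.
\end{lemma}

\begin{proof}
By the definition of $\bar\theta$, we have
$\sum_i\epsilon_iX_i=\sum_i\dot\mu(X_i'\theta^*)u_iX_i$. Hence
\[
g(\bar\theta)=\sum_i\rho_iX_i,\qquad
\rho_i=\mu(X_i'\theta^*+u_i)-\mu(X_i'\theta^*)-\dot\mu(X_i'\theta^*)u_i ,
\]
and $|\rho_i|\le M_\mu u_i^2/2$. On the ellipsoid $\norm{\theta-\bar\theta}_V\le r$
we have $|X_i'(\theta-\theta^*)|\le(\norm{u}+r)/\sqrt\lambda$, so the first
condition gives $\dot\mu(X_i'\theta)\ge\kappa/2$ there. Thus, whenever
$\norm{v}_V=r$, the Cauchy--Schwarz inequality yields
\[
v'g(\bar\theta+v)\ \ge\ \frac\kappa2\sum_i(X_i'v)^2+\sum_i\rho_iX_i'v
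\ \ge\ \frac\kappa2r^2-\frac{M_\mu}2\norm{u}_4^2\,r\ >\ 0 .
\]
So $f$ decreases inward from every boundary point. Its minimum over the
ellipsoid is therefore attained in the interior, and $g$ vanishes at that point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
Write $b=\sigma/\kappa$ and $\ell=\log(1/\delta)>1$. Since $H\succeq\kappa V$,
we have $H^{-1}VH^{-1}\preceq\kappa^{-1}H^{-1}\preceq\kappa^{-2}V^{-1}$. By
independence of the $\epsilon_i$, the vector $V^{1/2}(\bar\theta-\theta^*)/b$ is
then $1$-sub-Gaussian. For any $1$-sub-Gaussian $W\in\R^k$, averaging over an
independent $G\sim N(0,I_k)$, as in \citet{hkz}, gives
\begin{equation}\label{eq:mgf}
\E e^{\norm{W}^2/4}=\E e^{G'W/\sqrt2}\le\E e^{\norm{G}^2/4}=2^{k/2}.
\end{equation}
Consequently each of the bounds
\begin{equation}\label{eq:events}
|x'(\bar\theta-\theta^*)|\le2b\sqrt\ell\,\norm{x}_{V^{-1}},\qquad
\norm{u}^2\le b^2(2d+4\ell)
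\end{equation}
fails with probability at most $\delta$. For the first, the sub-Gaussian tail is
$2e^{-2\ell}\le\delta$. For the second, apply Markov's inequality to
\eqref{eq:mgf}.

Suppose that both hold, and take $r=b\sqrt\ell$. Condition \eqref{eq:lmin} says
that $M_\mu b/\sqrt\lambda\le\kappa/(8\sqrt{d^2+\ell})$. Together with
$\max_i|u_i|\le\norm{u}/\sqrt\lambda$, this gives
\[
M_\mu\frac{\norm{u}+r}{\sqrt\lambda}
\le\frac{3\kappa\sqrt{d+\ell}}{8\sqrt{d^2+\ell}}\le\frac{3\kappa}8,
\qquad
M_\mu\norm{u}_4^2\le\frac{M_\mu\norm{u}^2}{\sqrt\lambda}
\le\frac{\kappa b(2d+4\ell)}{8\sqrt{d^2+\ell}}\le\frac{3\kappa r}4 .
\]
Lemma~\ref{lem:newton} applies, so
$|x'(\hat\theta-\bar\theta)|\le b\sqrt\ell\,\norm{x}_{V^{-1}}$. Add the first
bound in \eqref{eq:events}.
\end{proof}

\section{Algorithm and Main Result}\label{sec:alg}

Algorithm~\ref{alg:sup} passes the actions through stages of increasing
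accuracy, each with its own sample $\Psi_s$. Steps (a)--(d) are those of
\citet{llz}. The one difference is that their algorithm starts every stage with
the \emph{same} $\tau$ random rounds. We call that version the
\emph{shared-block algorithm}. In either version an action is chosen by stage
$S$, because $2^{-S}\le1/\sqrt T$.

\begin{algorithm}[ht]
\caption{SupCB-GLM with separate initial blocks}\label{alg:sup}
\textbf{Input:} $T$, $\tau$, $\alpha$. Let $S=\lceil\frac12\log_2T\rceil$.

\textbf{Initialization:} play uniformly at random for $S\tau$ rounds. For
$s\in[S]$, let $\Psi_s$ be the $s$th block of $\tau$ rounds. Let
$\Psi_0=\varnothing$.

\textbf{For} $t=S\tau+1,\dots,T$, put $A_1=[K]$ and run stages $s=1,2,\dots$
until an action is played:
\begin{itemize}
\item[(a)] Compute $V$ and $\hat\theta$ from the rounds in $\Psi_s$. Put
$m_{t,a}^{(s)}=x_{t,a}'\hat\theta$ and $w_{t,a}^{(s)}=\alpha\norm{x_{t,a}}_{V^{-1}}$.
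\item[(b)] If some $a\in A_s$ has $w_{t,a}^{(s)}>2^{-s}$, play the first such $a$
and add $t$ to $\Psi_s$.
\item[(c)] Otherwise, if all $a\in A_s$ have $w_{t,a}^{(s)}\le1/\sqrt T$, play a
maximizer of $m_{t,a}^{(s)}$ over $A_s$ and add $t$ to $\Psi_0$.
\item[(d)] Otherwise, let
$A_{s+1}=\{a\in A_s: m_{t,a}^{(s)}\ge\max_{j\in A_s}m_{t,j}^{(s)}-2\cdot2^{-s}\}$.
\end{itemize}
By convention, widths are infinite if $V$ is singular, and $\hat\theta=0$ if
\eqref{eq:score} has no unique solution.
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T>d$ and $0<\delta<1$, and put
\[
\Lambda=\log\frac{TK}\delta,\qquad
\alpha=\frac{3\sigma}\kappa\sqrt{2\Lambda},\qquad
\Gamma=\max\Big\{1,\frac{\sigma^2}{\kappa^2},\frac{M_\mu^2\sigma^2}{\kappa^4}\Big\}.
\]
Run Algorithm~\ref{alg:sup} with any $\tau$ such that
\begin{equation}\label{eq:tau}
\sigma_0^2\tau\ge128\,\Gamma\,(d^2+2\Lambda).
\end{equation}
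With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
R_T\le S\tau+2L_\mu\sqrt T+136\,\frac{\sigma L_\mu}\kappa\sqrt{dT\Lambda\log(T/d)} .
\end{equation}
In particular, if $\tau=\lceil\sqrt{dT}\rceil$ and
\begin{equation}\label{eq:T0}
T\ge T_0=C\,\frac{\Gamma^2}{\sigma_0^4}\max\Big\{d^3,\frac{\Lambda^2}d\Big\},
\end{equation}
where $C$ depends only on $\sigma/\max\{1,\kappa\}$, then with probability at
least $1-\delta$,
\begin{equation}\label{eq:llz}
R_T\le45\,\frac{\sigma L_\mu}\kappa\sqrt{\log T\,\log(TK/\delta)\,\log(T/d)}\,\sqrt{dT}.
\end{equation}
For $\delta=1/T$ and $K\ge2$ it follows that
$\E R_T=O\big((\log T)^{1.5}\sqrt{dT\log K}\big)$.
\end{theorem}

Inequality \eqref{eq:llz} is the bound of \citet[Theorem~3]{llz}, for their
values of $\alpha$ and $\tau$. In their setting $C$ is an absolute constant,
since they take $\sigma$ to be one, and a link with values in $[0,1]$ has
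$\kappa\le1/2$. Our statement departs from the printed one in two places.

The first is the use of separate blocks. Shared initial rewards influence the
eliminations at early stages, and through them the design at later stages. A
fixed-design bound then no longer applies. Proposition~\ref{pro:false} below
shows that \eqref{eq:llz} itself can fail as a result.

The second is the horizon, printed as
$\Omega(\sigma^2\kappa^{-4}\max\{d^3,\Lambda/d\})$ with $\sigma_0$ and $M_\mu$
suppressed. The original proof needs $\sigma_0^2\sqrt{dT}$ to dominate both
$M_\mu^2\sigma^2\kappa^{-4}(d^2+\Lambda)$ and, for consistency,
$\sigma^2\kappa^{-2}(d+\Lambda)$. Solving for $T$ squares these quantities, as in
\eqref{eq:T0}. \citet[Table~1]{bae} likewise record the term
$\kappa^{-8}d^3\sigma_0^{-4}$, in our notation. Section~\ref{sec:shared} returns
to both points.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
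A round costs at most $1$, so we may assume that $T>S\tau$. In particular,
$T\ge4S$. We regard $m_{t,a}^{(s)}$ and $w_{t,a}^{(s)}$ as defined for every
action and stage, whether or not the algorithm visits them.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, for all $s\in[S]$, $S\tau<t\le T$ and
$a\in[K]$, the design matrix of stage $s$ in round $t$ satisfies
$\lmin(V)\ge\sigma_0^2\tau/2$, and
$|m_{t,a}^{(s)}-x_{t,a}'\theta^*|\le w_{t,a}^{(s)}$.
\end{lemma}

\begin{proof}
Draw all contexts and initial actions in advance. Given these, draw independent
rewards $y_{t,a}^{(s)}$ for all $t$, $a$ and $0\le s\le S$, and let a round placed
in $\Psi_s$ read its reward from the table $y^{(s)}$. This does not change the
law of the run. Let $\mathcal G_s$ be generated by the contexts, the initial
actions and the tables $y^{(1)},\dots,y^{(s-1)}$. By induction on $t$, the rounds
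and actions in $\Psi_1,\dots,\Psi_s$ are $\mathcal G_s$-measurable. Indeed, the
stages before $s$ read only those tables, step (b) of stage $s$ uses only $A_s$
and widths, and no later step alters these sets. Given $\mathcal G_s$, stage $s$
thus has a fixed design and independent noise.

The matrix Chernoff bound \citep[Theorem~1.1]{tropp} states that a sum $Q$ of
independent positive semidefinite $d\times d$ matrices of norm at most one, with
$\lmin(\E Q)\ge\nu$, satisfies $\Prob\{\lmin(Q)\le\nu/2\}\le de^{-\nu/8}$. By
\eqref{eq:tau}, each initial block therefore has smallest eigenvalue at least
$\sigma_0^2\tau/2$, except with probability $e^{-2\Lambda}$. This event belongs to
$\mathcal G_s$, and on it stage $s$ always satisfies \eqref{eq:lmin} with
$e^{-2\Lambda}$ in place of $\delta$. Apply Theorem~\ref{thm:glm} to
$x=x_{t,a}$, conditionally on $\mathcal G_s$. The total probability of failure is
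at most $(S+3STK)e^{-2\Lambda}\le4S\delta^2/(TK)\le\delta$.
\end{proof}

Assume the event of Lemma~\ref{lem:good}. When step (d) is executed, the
estimates of all actions in $A_s$ are accurate to $2^{-s}$. Hence $a_t^*$
survives, and every survivor $a$ has
$(x_{t,a_t^*}-x_{t,a})'\theta^*\le4\cdot2^{-s}$. A round ending in step (b) of a
stage $s\ge2$ therefore costs at most $8L_\mu2^{-s}$, and a round ending in step
(c) costs at most $2L_\mu/\sqrt T$. No round ends in step (b) of stage $1$,
because $\lmin(V)\ge4\alpha^2$.

Let $n_s$ count the rounds ending in step (b) of stage $s$. Since $\lmin(V)\ge1$,
each of them multiplies the determinant of that stage's design matrix by
\[
1+\norm{X_t}_{V^{-1}}^2\ge\exp\big(\norm{X_t}_{V^{-1}}^2/2\big)
\ge\exp\big(4^{-s}/(2\alpha^2)\big).
\]
The determinant starts above $1$. It never exceeds $(T/d)^d$, as the trace is at
most $T$. So $n_s\le4^sB$, where $B=2\alpha^2d\log(T/d)$. We use this bound when
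$2^{-s}>\eta:=\sqrt{2B/T}$, and $\sum_sn_s\le T$ for the other stages, to get
\[
R_T\le S\tau+2L_\mu\sqrt T+8L_\mu\sum_s2^{-s}n_s,\qquad
\sum_s2^{-s}n_s\le\frac{2B}\eta+\eta T=2\sqrt{2BT}.
\]
This proves \eqref{eq:regret}, since $16\sqrt{72}<136$.

Finally, take $C=\max\{384^2,\exp(\max\{1,\kappa\}^2/\sigma^2)\}$. Then
\eqref{eq:T0} implies \eqref{eq:tau} and $T/d\ge C$. In particular
$\log T\ge11$, $S\tau\le\sqrt{dT}\log T$ and
$\sigma\sqrt{\log(T/d)}\ge\max\{1,\kappa\}$. Write the right side of
\eqref{eq:llz} as $45U$. As $\Lambda\ge\log T$ and $L_\mu\ge\kappa$, the three
terms of \eqref{eq:regret} are at most $U$, $U$ and $136U/\sqrt{11}<43U$. The
bound in expectation follows from $R_T\le T$.
\end{proof}

\section{Discussions}\label{sec:disc}

The proof of the main theorem is complete. This section contains two
complements, on which it does not depend.

\subsection{A weaker eigenvalue condition}

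We bounded $\norm{u}_4$ as if the mass of $u$ could lie on few coordinates. Since
$u$ is linear in the noise, it is easy to do better.

\begin{theorem}\label{thm:better}
Theorems~\ref{thm:glm} and~\ref{thm:main} remain true with $d$ in place of $d^2$
in \eqref{eq:lmin} and \eqref{eq:tau}, and with $d$ in place of $d^3$ in
\eqref{eq:T0}.
\end{theorem}

For the logistic link, a condition linear in $d$ was obtained by \citet{jun},
with a better dependence on $\kappa$.

\begin{proof}
We now have $M_\mu b/\sqrt\lambda\le\kappa/(8\sqrt{d+\ell})$, and only the second
condition in \eqref{eq:two} needs a new argument. Put
$h_i=\norm{X_i}_{V^{-1}}^2$, so that $h_i\le1/\lambda$ and $\sum_ih_i=d$. Write
$u_i=b\sqrt{h_i}\,z_i$, where each $z_i$ is $1$-sub-Gaussian. By \eqref{eq:mgf}
and Markov's inequality, $\sum_ih_ie^{z_i^2/4}\le\sqrt2\,d/\delta$ outside a
third event of probability at most $\delta$. As $y^2e^{-y/4}$ decreases for
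$y\ge8$, we have $y^2\le8\ell y+64\ell^2\delta^2e^{y/4}$ for all $y\ge0$. Taking
$y=z_i^2$ and using \eqref{eq:events} and $\ell\delta\le1/e$, we obtain
\[
\frac{\lambda\norm{u}_4^4}{b^4}\le\sum_ih_iz_i^4
\le8\ell(2d+4\ell)+64\sqrt2\,\ell^2\delta d\le50\,\ell(d+\ell).
\]
Hence $M_\mu\norm{u}_4^2\le(\sqrt{50}/8)\kappa r<\kappa r$. The proof of
Theorem~\ref{thm:main} is unchanged.
\end{proof}

\subsection{The shared initial block}\label{sec:shared}

The next two results, proved in the supplement, concern the algorithm as printed
by \citet{llz}.

\begin{proposition}\label{pro:true}
If $d\le\Lambda$, then Theorem~\ref{thm:main} also holds for the shared-block
algorithm, and one may take $\Gamma=\max\{1,\sigma^2/\kappa^2\}$.
\end{proposition}

Since $d\le\sigma_0^{-2}$, the hypothesis holds once $T\ge\exp(\sigma_0^{-2})$.
So if the constant hidden in the printed $T_0$ may depend arbitrarily on
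$\sigma_0$, this proves \eqref{eq:llz} for the printed algorithm, with the printed
power $\kappa^{-4}$. The square on the logarithm in \eqref{eq:T0} cannot be
dropped. For example, take the logistic model with $\theta^*=0$ and features whose
first coordinate is positive. With probability $2^{-\tau}$ all initial rewards
equal $1$. Then \eqref{eq:score} has no solution and the printed algorithm is
undefined, so one needs $\tau\ge\log_2(1/\delta)$.

That reading of $T_0$ treats $d$ as bounded. With a threshold polynomial in $d$
and $1/\sigma_0$, the printed statement is false.

\begin{proposition}\label{pro:false}
Fix an integer $k\ge12$. For every large $d$ there is an instance with $K=2$,
$\mu(z)=\frac12+z$, $\kappa=1$, $\sigma=\frac14$ and $\sigma_0^2\ge d^{-3}/9$ with
the following property. For $T=d^k$, $\delta=1/T$, $\tau=\lceil\sqrt{dT}\rceil$
and $\alpha$ as in Theorem~\ref{thm:main}, the shared-block algorithm has
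\[
R_T\ge T^{3/4}/d^2\ge d\sqrt T
\]
with probability tending to one as $d\to\infty$.
\end{proposition}

\subsection{Open Questions}

\paragraph{Variance-dependent widths.}
The vector $\bar\theta$ is built from the true Fisher information. It would be
useful to know whether a version of Lemma~\ref{lem:newton} in the $H$-norm gives
an equally short proof of the logistic regret bound of \citet{jun}.

\paragraph{Contexts without diversity.}
The estimator of \citet{bae} needs no lower bound on $\sigma_0$. We do not know
how to obtain this by the present argument while keeping a single MLE per stage.

\clearpage
\appendix
\begin{center}
\Large Supplementary Material: The Shared-Block Algorithm
\end{center}

\section{Proof of Proposition~\ref{pro:true}}

We may assume that $T>\tau$, and only Lemma~\ref{lem:good} needs a new proof. Let
$F$ be the initial block. As before, its design matrix has smallest eigenvalue at
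least $\sigma_0^2\tau/2\ge4\alpha^2$, except with probability $e^{-2\Lambda}$.

Fix $s$ and $t$, and let $P$ be the set of later rounds added to stage $s$ before
round $t$. For a set $I$ of rounds, put
\[
Q_I=\sup_{v\in\R^d}\sum_{i\in I}\big(2\epsilon_iX_i'v-(X_i'v)^2\big).
\]
This is the squared length of the projection of $(\epsilon_i)_{i\in I}$ onto a
subspace of dimension at most $d$, determined by the design. With
$Z=\sum_{i\in F\cup P}\epsilon_iX_i$, we have
$\norm{Z}_{V^{-1}}^2=Q_{F\cup P}\le Q_F+Q_P$.

Add the rewards of $F$ to $\mathcal G_s$. The induction in Lemma~\ref{lem:good}
then shows that the design of $P$ is $\mathcal G_s$-measurable. Applying
\eqref{eq:mgf} first to $P$, given $\mathcal G_s$, and then to $F$, we get
$\E\exp\big((Q_F+Q_P)/(4\sigma^2)\big)\le2^d$. So, except with probability
$e^{-2\Lambda}$,
\[
\norm{Z}_{V^{-1}}^2\le\sigma^2(4d\log2+8\Lambda)<18\sigma^2\Lambda=\kappa^2\alpha^2 .
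\]
If $\norm{v}_V=\alpha$, then $\norm{v}\le1$, and Assumption~\ref{ass:kappa} gives
$v'g(\theta^*+v)\ge\kappa\alpha^2-\alpha\norm{Z}_{V^{-1}}>0$. As in
Lemma~\ref{lem:newton}, the MLE exists and
$\norm{\hat\theta-\theta^*}_V\le\alpha$. This bounds the errors of all actions at
once. The total probability of failure is at most
$(1+ST)e^{-2\Lambda}\le\delta$. \qed

\section{Proof of Proposition~\ref{pro:false}}

We arrange for one stage to sample exactly those actions whose initial estimates
are too high. All of these actions have a small common coordinate, and their
errors accumulate in it. Below, ``with high probability'' means with probability
tending to one as $d\to\infty$, and $c,c'$ are positive constants.

\paragraph{The instance.}
Let $m=d-1$, and note that $\alpha=\Theta(\sqrt{\log d})$. Choose the integer $s$
such that, with $\eta=2^{-s}$,
\[
N:=\Big(\frac{4\alpha}{3\eta}\Big)^2\in\Big[\frac\tau{d^3},\frac{4\tau}{d^3}\Big).
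\]
Then $N\ge d^3$, $\eta\to0$ and $\eta\sqrt T\to\infty$. With the standard basis
$e_0,\dots,e_m$, put
\[
p_j=e_j/3\quad(0\le j\le m),\qquad q_i=2p_i+p_0/\sqrt m\quad(1\le i\le m).
\]
Define $\theta^*$ by $p_0'\theta^*=\eta$ and $q_i'\theta^*=-4\eta$. Each context
is a pair $(x,0)$. Here $x$ equals each $p_j$ with probability $2N/\tau$, equals
each $q_i$ with probability $1/(\tau d^{3/2})$, and is zero otherwise. The noise
is $\pm\frac14$ with equal probabilities. For large $d$ the rewards lie in
$[0,1]$, and we may take $\sigma_0^2=N/(9\tau)\ge d^{-3}/9$.

By Chernoff and union bounds, the following hold with high probability.
\begin{itemize}
\item No $q_i$ appears in the initial block, and each $p_j$ is played there
$N_j\in[0.9N,1.1N]$ times.
\item Each $q_i$ appears more than $N$ times in $(\tau,T/2]$. (The expected
number is of order $N\sqrt d$.)
\item The vector $p_0$ appears at least $TN/(2\tau)$ times after $T/2$.
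\end{itemize}
Condition on contexts and initial actions with these properties.

\paragraph{The stages before $s$.}
Let $\xi_j$ be the mean noise in the initial plays of $p_j$. The initial
estimates of $p_j'\theta^*$ and $q_i'\theta^*$ have errors $\xi_j$ and
$\gamma_i=2\xi_i+\xi_0/\sqrt m$. Their widths are
\[
\alpha/\sqrt{N_j}\in(\eta/2,\eta)
\qquad\text{and}\qquad
\alpha\sqrt{4/N_i+1/(mN_0)}\in(\eta,2\eta).
\]
So the stages before $s$ never gain a sample, and they do not execute step (c)
while a nonzero action remains. The zero action has estimate and width $0$, and
stage $s-1$ has tolerance $4\eta$. Therefore $q_i$ reaches stage $s$ exactly when
$i\in J:=\{i:\gamma_i\ge0\}$.

\paragraph{The design at stage $s$.}
Only the $q_i$ with $i\in J$ can be added to this stage, and $q_i$ is added
exactly when $\norm{q_i}_{V^{-1}}^2>16/(9N)$. If it has been added $n_i$ times,
then
\[
\frac4{N_i+4n_i}=\frac{(q_i'e_i)^2}{e_i'Ve_i}\le\norm{q_i}_{V^{-1}}^2\le\frac1{n_i}.
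\]
The upper bound keeps $n_i\le N$. So $q_i$ is declined by round $T/2$, and it is
always declined afterward, since widths decrease. At that point the lower bound
forces $n_i\ge N/4$. Thus the design is constant after round $T/2$, and its final
counts $n_i\in[N/4,N]$ are determined by the initial rewards.

\paragraph{The estimate at stage $s$.}
Let $\zeta_i$ be the mean noise in these $n_i$ plays. Let $D_j$ be the final
stage-$s$ estimate of $p_j'\theta^*$ minus its initial estimate. The MLE is the
least-squares estimate here, so $(D_j)$ minimizes
\[
\sum_{j=0}^mN_jD_j^2+\sum_{i\in J}n_i\big(2D_i+D_0/\sqrt m+\gamma_i-\zeta_i\big)^2 .
\]
Minimizing first over $D_1,\dots,D_m$ gives
\[
D_0=-\frac{m^{-1/2}\sum_{i\in J}\omega_i(\gamma_i-\zeta_i)}
{N_0+m^{-1}\sum_{i\in J}\omega_i},
\qquad
\omega_i=\Big(\frac4{N_i}+\frac1{n_i}\Big)^{-1}\in[N/9,\,n_i].
\]
The denominator is at most $3N$. The $\xi_j$ are independent, with variance
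$O(1/N)$, and $\E(\xi_j)_+\ge c/\sqrt N$ by Khintchine's inequality. By
Chebyshev's inequality, with high probability $|\xi_0|<\eta$ and
$\sum_{i\ge1}(\xi_i)_+\ge cm/(2\sqrt N)$. As $\eta=O(\sqrt{(\log d)/N})$, it
follows that
\[
\sum_{i\in J}\omega_i\gamma_i
\ge\frac N9\Big(2\sum_{i\ge1}(\xi_i)_+-\sqrt m\,|\xi_0|\Big)
\ge\frac{c}{10}\,m\sqrt N .
\]
Given the initial rewards, $\sum_{i\in J}\omega_i\zeta_i$ has mean zero and
variance at most $mN$. With high probability it is therefore at most
$m^{3/4}\sqrt N$ in absolute value. Hence $D_0\le-c'\sqrt{m/N}<-4\eta$ for large
$d$.

\paragraph{The regret.}
Consider a round after $T/2$ with context $(p_0,0)$. The stages before $s$
estimate $p_0'\theta^*$ by $\eta+\xi_0\in(0,2\eta)$, and keep both actions. At
stage $s$ the width of $p_0$ is below $\eta$, and its estimate is
$\eta+\xi_0+D_0<-2\eta$. Step (c) or step (d) therefore rejects $p_0$, and the
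zero action is played at a cost of $\eta$. For large $d$,
\[
R_T\ge\frac{\eta TN}{2\tau}=\frac{2\alpha T\sqrt N}{3\tau}
\ge\frac{2\alpha T}{3\sqrt{\tau d^3}}\ge\frac{T^{3/4}}{d^2},
\]
as claimed. \qed

\end{document}
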